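\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Residual Surplus via Approximation Algorithms:\\ When the Two Losses Do Not Multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei and Huang turned welfare algorithms into Bayesian incentive compatible (BIC) mechanisms, and also considered residual surplus, which is welfare minus payments. For this objective a mechanism suffers two losses: the approximation ratio of the algorithm, and a logarithmic factor for the payments. We ask whether these losses must multiply. Throughout, the $n$ agents have non-negative values and independent priors with explicitly listed supports.

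We first give a black-box reduction that turns any algorithm, under any feasibility constraint, into an exactly BIC mechanism. Up to an arbitrarily small additive error, its residual surplus is a $1/H_n$ fraction of the algorithm's welfare, where $H_n$ is the $n$th harmonic number. This fraction is optimal for every $n$. We then show that the losses do not multiply in combinatorial auctions with sub-additive agents and demand queries. Although welfare itself cannot be approximated there within a factor better than $2$, we obtain a $1/(H_n+24)$ fraction of the \emph{optimal} welfare as residual surplus, in time polynomial in the instance size and the inverse of the smallest type probability. The leading term is tight even against the optimal residual surplus, and even for scaled matroid rank valuations: for any fixed $\alpha>0$, ratio $(1-\alpha)\ln n$ needs super-polynomially many queries.
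\end{abstract}

\section{Introduction}

This paper is about computationally efficient mechanisms for multi-parameter problems in which the payments are wasted.

Suppose a computing center hands out bundles of machines, and its users compete by waiting in queues. Waiting screens the users just as a price would, but nobody receives the lost time. The center should therefore maximize the \emph{residual surplus}, the value that it delivers minus the payments that it imposes. Two obstacles separate it from the optimal welfare. The first is computational. If the users have sub-additive valuations, then the best efficient algorithms find half of the optimal welfare \cite{Fei09,DNS05}. The second comes from incentives. With $n$ users and a single machine, the residual surplus may be only a $1/H_n$ fraction of the welfare \cite{HR08}. One would expect to lose a factor $2H_n$ when both obstacles are present. This leads to the following question:
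\begin{quote}
\emph{How much of an algorithm's welfare can be left in the hands of the agents, and must the algorithm's loss be multiplied by the loss from payments?}
\end{quote}

\paragraph{Bayesian setting.}
We study the question in the model of Bei and Huang \cite{BH11}. Valuations are independent, each prior has a small listed support, and truth telling must be a Bayesian-Nash equilibrium. Their paper contains both sides of the question. It applies a black-box reduction to Feige's algorithm for sub-additive agents. For downward-closed problems, it also states a reduction that keeps an $\Omega(1/\log(1/\delta))$ fraction of an algorithm's welfare as residual surplus, where $\delta$ is the smallest probability of a type.

\paragraph{Our results and technique.}
Let all values lie in $[0,1]$. Our mechanisms are exactly BIC and ex post individually rational, and they never pay the agents. Their running times count operations on real numbers at unit cost.

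Our first result (Theorem~\ref{thm:reduction}) is a reduction for arbitrary feasibility constraints. Given an algorithm with expected welfare $SW^\A$, it obtains residual surplus at least $(SW^\A-\epsilon)/H_n$, in time polynomial in $n$, the support size and $1/\epsilon$. The factor $H_n$ cannot be improved for any $n$. The reductions of \cite{HL10,BH11,HKM11,DHKN17} preserve the distribution of the algorithm's input. We let this distribution move, and choose it by local search.

Our main result (Theorem~\ref{thm:ca}) concerns sub-additive combinatorial auctions with value and demand queries. We obtain residual surplus
\[
\frac{\OPT}{H_n+24}-\epsilon
\]
in polynomial time, where $\OPT$ is the optimal welfare. The error $\epsilon$ disappears if the time may also be polynomial in $1/\delta$. Thus the computational factor $2$ becomes an additive constant in the ratio. We have not optimized this constant, and the bound improves on $2H_n$ only for very large $n$.

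The reason behind it is a dichotomy. If the optimal welfare falls noticeably when most agents are removed, then agents have large marginal contributions, and the reduction turns these into residual surplus. If it does not fall, then the market is so competitive that the welfare linear program can be rounded almost without loss. One rounding algorithm, which mixes solutions for many market sizes, covers both cases.

Our last result (Theorem~\ref{thm:hard}) shows that the leading term does not come from using a generous benchmark. Suppose all valuations are multiples of matroid rank functions, so that welfare can be maximized exactly. For fixed $\alpha>0$, polynomially many queries do not suffice to approximate the \emph{optimal residual surplus} within $(1-\alpha)\ln n$. If the valuations are given by circuits, polynomial time does not suffice unless $\mathsf{NP}=\mathsf{RP}$. The hard instances have $1/\delta=O(n)$. So for listed priors with polynomially bounded $1/\delta$, the best ratio achievable with polynomially many queries is $(1\pm o(1))\ln n$, for every class between scaled matroid rank functions and sub-additive functions.

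\paragraph{Related work.}
Black-box reductions for welfare are due to Hartline and Lucier \cite{HL10} for single-parameter agents, and to Bei and Huang \cite{BH11} and Hartline, Kleinberg and Malekian \cite{HKM11} for multi-parameter agents. Dughmi et al.\ \cite{DHKN17} obtained exact BIC from samples by using Bernoulli factories. We borrow three devices from these papers: mixing in a strictly truthful mechanism \cite{HL10,HKM11}, charging in proportion to the realized value \cite{BH11}, and entropy regularization \cite{DHKN17}. Nisan and Ronen \cite{NR07} used the fact that, under Groves payments \cite{Gro73}, an agent gains from manipulating an algorithm only by improving its welfare.

Hartline and Roughgarden \cite{HR08} found the logarithmic gap between welfare and residual surplus for identical units. Fotakis et al.\ \cite{FTTZ16} gave a ratio logarithmic in the number of outcomes. Goldner and Lundy \cite{GL24} and Ezra, Schoepflin and Shaulker \cite{ESS25} gave logarithmic ratios for several multi-parameter auctions. The closest result is due to Ezra \cite{Ezr26}. He obtains the tight factor $H_n$ against optimal welfare for arbitrary non-negative valuations, and gives reductions that start from \emph{truthful} welfare approximations. The existence of mechanisms with factor $H_n$ is therefore his, and we claim no novelty for the harmonic sum over marginal contributions. What is new in Theorem~\ref{thm:reduction} is that an arbitrary algorithm suffices. We know of no earlier efficient mechanism with ratio $(1+o(1))\ln n$ against welfare for sub-additive, or even sub-modular, agents.

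When the values of different items are independent, Goldner, Lundy and Tsilivis \cite{GLT26} (unit-demand agents) and Cai, Li and Wu \cite{CLW26} (sub-modular agents) approximate the optimal residual surplus within constant factors. By Theorem~\ref{thm:hard}, no efficient mechanism does so for sub-modular agents with general listed priors. Our proof uses the method of Dobzinski and Vondr\'ak \cite{DV12} for hiding a solution in a list-decodable code. Collina and Weinberg \cite{CW20} proved related hardness results for revenue.

Our rounding extends an idea of Feige \cite{Fei09}, who splits a tentative set between the two ends of an edge in an auxiliary graph. We use hyperedges of many sizes, which leads to the matching problem of irregular cuckoo hashing \cite{DGM10}.

\section{Preliminaries}

\subsection{Notations.}

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{k=1}^n1/k$, $H_0=0$, and $z^+=\max\{z,0\}$. For a vector $y$, let $\osc(y)=\max_ty^t-\min_ty^t$. Entropy and relative entropy, with natural logarithms, are $\Ent$ and $\KL$. Given $\beta>0$ and $y\in\mathbb{R}^\ell$, let $\sm(y)$ be the distribution on $[\ell]$ proportional to $e^{y^t/\beta}$, and let $\lse(y)=\beta\ln\sum_te^{y^t/\beta}$. The vector $\xi$ has $\ell$ independent Gumbel entries with mean zero and scale $\beta$.

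\begin{lemma}\label{lem:soft}
For all $y,y'\in\mathbb{R}^\ell$ and every distribution $b$ on $[\ell]$:
\begin{enumerate}
\item[(a)] $b\cdot y+\beta\Ent(b)=\lse(y)-\beta\KL(b\,\|\sm(y))$.
\item[(b)] $|\KL(b\,\|\sm(y))-\KL(b\,\|\sm(y'))|\le2\|y-y'\|_\infty/\beta$.
\item[(c)] $\argmax(y+\xi)$ has law $\sm(y)$, and $\E[\max(y+\xi)]=\lse(y)\in[\max y,\ \max y+\beta\ln\ell]$.
\item[(d)] $\Pr[\argmax(y+\xi)\ne\argmax(y'+\xi)]\le\osc(y-y')/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow by expanding the definitions, and (c) is the standard Gumbel identity. For (d), let $a=\osc(y-y')$. Coordinate $t$ of $y+\xi$ leads by more than $a$ exactly when it still leads after $y^t$ is lowered by $a$. By (c), this has probability at least $e^{-a/\beta}\sm(y)(t)$. So some coordinate leads by more than $a$ with probability at least $1-a/\beta$, and then the two maximizers agree.
\end{proof}

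\subsection{Model and definitions.}

There are $n$ agents and an arbitrary set of feasible allocations. Agent $i$ has type $s\in[\ell]$ with known probability $f_i(s)>0$, independently of the others. Its value for allocation $\bm S$ is then $v_i^s(\bm S)$. Values are non-negative and are scaled so that the largest is $1$. Utilities are quasi-linear. We let $\delta=\min_{i,s}f_i(s)$.

\paragraph{Algorithms and mechanisms.}
An algorithm $\A$ maps a type profile to a random feasible allocation. A mechanism $\M$ maps a reported profile to a random feasible allocation and prices. \emph{Prices are always non-negative.} In our upper bounds, each of the following takes one step: a call to $\A$, a query to a valuation, drawing a uniform real number, and an elementary operation on reals (including $\exp$ and $\ln$).

\paragraph{Objectives.}
The expected welfare of $\A$ is $SW^\A$, and $\OPT$ is its maximum over all algorithms. The residual surplus $RS^\M$ is the expected total utility of truthful agents. We also need a benchmark for smaller markets.

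\begin{definition}
For $0\le r\le n$, let $\OPT_r=\E\big[\max_{\bm S}\sum_{i\in K}v_i^{s_i}(\bm S)\big]$, where $K$ is a uniformly random set of $r$ agents, independent of the types $s_i$. Thus $\OPT_0=0$ and $\OPT_n=\OPT$.
\end{definition}

\paragraph{Solution concepts.}
A mechanism is \emph{BIC} if every type of every agent maximizes its expected utility by reporting truthfully when the others do. The expectation is over the other types and the mechanism's coins. It is \emph{individually rational (IR)} if a truthful agent has non-negative utility in every realization.

\section{Reduction for residual surplus}

Fix $\epsilon\in(0,1)$ and put
\[
\eta=\frac{\epsilon}{15n^2},\qquad\beta=\frac{\eta}{\ln(2\ell)},\qquad\tau=\frac{\eta^2}{\ell^2},\qquad\zeta=\frac{\beta\tau}{8},\qquad\kappa=\frac{\eta\beta}{24n\ell^2}.
\]
Note that $\beta\ln\ell\le\eta$ and $\zeta\le\eta/2$.

\subsection{Main ideas.}

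As in \cite{BH11}, an intermediate algorithm $\B_i$ replaces the type of agent $i$ by a \emph{surrogate} $t\in[\ell]$ before $\A$ is called. A \emph{state} consists of a set $K$ of \emph{active} agents and intermediate algorithms of the following form. For $i\notin K$, the output of $\B_i$ is a constant. For $i\in K$, there are distributions $b_i^1,\dots,b_i^\ell$ with
\[
\Pr[\B_i(s)=t]=(1-\eta)\,b_i^s(t)+\eta/\ell.
\]
Let $\sigma_i$ be the law of $\B_i(s)$ for $s\sim f_i$. Let $\mu_i^t$ be the law of $\A(t,\bm t_{-i})$ when the $t_j\sim\sigma_j$ are independent. For $i\in K$ define
\[
w_i^{st}=\E_{\bm S\sim\mu_i^t}[v_i^s(\bm S)],\qquad
c_i^t=\E\Big[\sum_{j\in K\setminus\{i\}}v_j^{s_j}\big(\A(t,\B_{-i}(\bm s_{-i}))\big)\Big].
\]
The $w_i^{st}$ are the values in the induced assignment problem of \cite{BH11}. The number $c_i^t$ is what surrogate $t$ is worth to the other active agents. Neither depends on $\B_i$. We write $w_i^s$ and $c_i$ for the vectors indexed by $t$. For each $i\in K$, the expected welfare of the active agents equals
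\begin{equation}\label{eq:phi}
\Phi=\sum_sf_i(s)\sum_t\Pr[\B_i(s)=t]\,(w_i^{st}+c_i^t).
\end{equation}

Suppose we sell surrogate $t$ to agent $i$ at the price $\max c_i-c_i^t\ge0$. The agent then wants to maximize $\Phi$, so a local optimum of $\Phi$ is nearly an equilibrium. Its expected utility from buying optimally is
\[
u_i=\sum_sf_i(s)\max(w_i^s+c_i)-\max c_i\ \in[0,1].
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:remove}
\max c_i\ge\Phi-u_i.
\end{equation}
Hence we can make $i$ inactive, freeze its surrogate, and lose at most $u_i$ from $\Phi$. We then restart the local search and repeat. Since $\Phi$ falls from about $SW^\A$ to $0$, the utilities must be large at some point on the way.

It remains to turn an approximate local optimum, known only through samples, into an exact equilibrium. We perturb the prices, so that similar types usually buy the same surrogate. The gain from a lie is then a tiny multiple of the distance between the two types. A rarely used test punishes the lie by a larger multiple of the same distance.

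\subsection{Black-box reduction.}

\paragraph{Pre-computation.}
This stage does not use the reports. Start with $K=[n]$ and with each $b_i^s$ concentrated on $s$. For $k=n,n-1,\dots,1$, run the following phase.
\begin{enumerate}
\item Compute fresh sample estimates $\hat w_i^{st}$ and $\hat c_i^t$ for all $i\in K$ in the current state.
\item If some $i\in K$ has $\sum_sf_i(s)\KL(b_i^s\,\|\sm(\hat w_i^s+\hat c_i))>\tau$, pick one such $i$, set $b_i^s=\sm(\hat w_i^s+\hat c_i)$ for all $s$, and return to step 1. Skip this step if the phase has already made more than $8n/(\beta\tau)$ updates.
\item Record the state and the estimates. Let $\Phi_k$ and $U_k$ be the true values of $\Phi$ and $\sum_{i\in K}u_i$. Let $\hat U_k$ be the latter sum computed from the estimates.
\item Remove a uniformly random agent $i$ from $K$, and let $\B_i$ output a fixed maximizer of $\hat c_i$.
\end{enumerate}
Keep the record with the largest $\hat U_k$. Call the pre-computation \emph{accurate} if all its estimates $\hat w_i^{st},\hat c_i^t$ have error at most $\zeta/2$. There are polynomially many estimates, each of the mean of a variable in $[0,n]$. By Hoeffding's inequality, polynomially many samples make the pre-computation accurate with probability at least $1-\eta$.

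\paragraph{Tables.}
The rest of the mechanism refers to the record that was kept. A \emph{table} for agent $i$ has $\ell$ rows of $M$ independent allocations each, with row $t$ drawn from $\mu_i^t$. We choose a polynomially bounded integer $M$ with
\begin{equation}\label{eq:M}
M\ge4/\kappa,\qquad8\ell^4M^2e^{-M\kappa^2/4}\le\kappa,\qquad2\ell^2e^{-M\zeta^2/2}\le\eta.
\end{equation}
The mechanism $\M_\A$ runs the test branch with probability $\eta$, and the main branch otherwise.

\paragraph{Test branch.}
Pick $i\in K$ and $(s,s')\in[\ell]^2$ uniformly, and draw two tables for $i$. Among their entries, let $\bm S^+$ maximize and $\bm S^-$ minimize $v_i^s-v_i^{s'}$. Put
\[
\pi=\tfrac12\big[(v_i^s+v_i^{s'})(\bm S^+)-(v_i^s+v_i^{s'})(\bm S^-)\big].
\]
Offer agent $i$ the allocation $\bm S^+$ at price $\pi^+$ and the allocation $\bm S^-$ at price $(-\pi)^+$. Implement the offer that its reported type prefers. The other agents pay nothing.

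\paragraph{Main branch.}
\begin{enumerate}
\item For $i\notin K$, let $t_i$ be the frozen surrogate. Independently for each $i\in K$: \hfill\textbf{(Decoupling)}
\begin{enumerate}
\item Draw a first table. Let $\bar w_i^{st}$ be the average of $v_i^s$ on row $t$, and let $\bar\sigma_i=\sum_sf_i(s)\sm(\bar w_i^s+\hat c_i)$.
\item If $(1-\eta)\bar\sigma_i\le\sigma_i$ fails in some coordinate, draw $t_i\sim\sigma_i$. Otherwise, with probability $\eta$ draw $t_i$ from $(\sigma_i-(1-\eta)\bar\sigma_i)/\eta$, and with probability $1-\eta$ \emph{consult} the agent.
\item To consult the agent, draw $\xi$ and set $p_i^t=\max(\hat c_i+\xi)-(\hat c_i^t+\xi^t)$. If its report is $s$, let $t_i=\argmax_t(\bar w_i^{st}-p_i^t)$.
\end{enumerate}
\item Implement $\bm S=\A(t_1,\dots,t_n)$. \hfill\textbf{(Allocation)}
\item Only consulted agents pay. For such an agent $i$, with report $s$: \hfill\textbf{(Pricing)}
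\begin{enumerate}
\item Draw a second table, and overwrite a uniformly random entry of row $t_i$ by $\bm S$. Let $\tilde w_i^{st}$ be the average of $v_i^s$ on row $t$, and let $\underline v_i^s$ be its minimum on the whole table.
\item Charge $\big(v_i^s(\bm S)-\underline v_i^s\big)\cdot\min\big\{1,\ p_i^{t_i}/(\tilde w_i^{st_i}-\underline v_i^s)\big\}$, or $0$ if the denominator vanishes.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:reduction}
For every algorithm $\A$, the mechanism $\M_\A$ is BIC and IR. It implements only allocations returned by $\A$, and its worst-case running time is polynomial in $n$, $\ell$ and $1/\epsilon$. For every $0\le r\le n$,
\begin{equation}\label{eq:main}
(H_n-H_r)\,RS^{\M_\A}\ \ge\ SW^\A-\OPT_r-\epsilon.
\end{equation}
In particular, $RS^{\M_\A}\ge(SW^\A-\epsilon)/H_n$.
\end{theorem}

The proof uses the following fact about sampling, which we prove in Section~\ref{sec:sampling}.

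\begin{lemma}\label{lem:sample}
Fix an active agent $i$, types $s,s'$, and two independent tables with row averages $\bar w$ and $\tilde w$. Let $Z=\max_{a,t\in[\ell]}|\bar w^{at}-\tilde w^{at}|$. Let $R$ be the maximum minus the minimum of $v_i^s-v_i^{s'}$ on the entries of both tables. Then $\E[ZR]\le2\kappa\,\E[R]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The claims about allocations and running time hold by construction.

\paragraph{Individual rationality.}
In the test branch, both prices are non-negative and one is zero. In the main branch, $\bm S$ is an entry of the second table, so $0\le\underline v_i^s\le v_i^s(\bm S)$. The charge therefore lies in $[0,v_i^s(\bm S)]$.

\paragraph{Bayesian incentive compatibility.}
Fix any outcome of the pre-computation, accurate or not. Reports of inactive agents are ignored. So fix $i\in K$, a true type $s$ and a false report $s'$, and drop the subscript $i$.

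In the test branch the agent faces offers that do not depend on its report, so lying never helps. If the test picks $i$ and $(s,s')$, then type $s$ prefers the first offer by $R/2$, and type $s'$ prefers the second by $R/2$. The expected loss from the lie in this branch, including the probability of the branch, is thus at least
\begin{equation}\label{eq:loss}
\frac{\eta}{2n\ell^2}\,\E[R].
\end{equation}

Now consider the main branch. Given its first table, a truthful consulted agent $j$ picks a surrogate with law $\bar\sigma_j$, by Lemma~\ref{lem:soft}(c). Step 1(b) therefore gives $t_j$ exactly the law $\sigma_j$, independently over $j$. So, given agent $i$'s report and its random choices in step 1, the allocation $\bm S$ has law $\mu^{t_i}$. It follows that the second table is distributed as a fresh table, and that $\bm S$ is a uniformly random entry of its row $t_i$. We may thus compare the two reports using the same two tables and the same $\xi$, all three independent. Whether the agent is consulted depends only on the first table and an independent coin.

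Suppose the agent is consulted. For $a\in\{s,s'\}$ define
\[
g_a(t)=\tilde w^{at}-p^t,\qquad T_a=\argmax_t(\bar w^{at}-p^t),\qquad\tilde T_a=\argmax_tg_a(t),\qquad\Delta_a=\big(\underline v^a-g_a(T_a)\big)^+.
\]
Averaged over the position of $\bm S$ in its row, the charge for report $a$ is
\begin{equation}\label{eq:charge}
\min\{p^{T_a},\ \tilde w^{aT_a}-\underline v^a\}=p^{T_a}-\Delta_a.
\end{equation}
The gain from the lie is therefore
\[
\Gamma=g_s(T_{s'})-g_s(T_s)+\Delta_{s'}-\Delta_s.
\]
We have $\max g_a-g_a(T_a)\le2Z$. Some $p^t$ is zero, so $\max g_a\ge\underline v^a$. Hence $\Delta_a\le2Z$, and $\Delta_a=0$ whenever $T_a=\tilde T_a$. In particular, $\Gamma\le4Z$ always.

If $T_s=T_{s'}=t$, then $\Gamma=\Delta_{s'}-\Delta_s$. Both $\tilde w^{st}-\tilde w^{s't}$ and $\underline v^s-\underline v^{s'}$ lie between the minimum and the maximum of $v^s-v^{s'}$ on the second table. So in this case $\Gamma\le R$, and $\Gamma\le0$ unless $T_{s'}\ne\tilde T_{s'}$. Altogether,
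\[
\Gamma\le4Z\cdot\mathbf 1[T_s\ne T_{s'}]+R\cdot\mathbf 1[T_{s'}\ne\tilde T_{s'}].
\]
Given the tables, the two events have probability at most $R/\beta$ and $2Z/\beta$, by Lemma~\ref{lem:soft}(d). The right side is non-negative, and an agent that is not consulted gains nothing. By Lemma~\ref{lem:sample}, the expected gain in the main branch is at most
\[
\frac6\beta\,\E[ZR]\le\frac{12\kappa}{\beta}\,\E[R]=\frac{\eta}{2n\ell^2}\,\E[R].
\]
This is no more than the loss \eqref{eq:loss}, so $\M_\A$ is BIC.

\paragraph{Local search.}
Suppose the pre-computation is accurate. Consider the potential
\[
\Psi=\Phi+(1-\eta)\beta\sum_{i\in K}\sum_sf_i(s)\Ent(b_i^s),\qquad0\le\Phi\le\Psi\le\Phi+n\eta\le2n.
\]
When step 2 updates agent $i$, write $y^s=w_i^s+c_i$ and $\hat y^s=\hat w_i^s+\hat c_i$, so that $\|y^s-\hat y^s\|_\infty\le\zeta$. By \eqref{eq:phi} and Lemma~\ref{lem:soft}(a,b), the potential grows by
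\[
(1-\eta)\beta\sum_sf_i(s)\Big[\KL(b_i^s\,\|\sm(y^s))-\KL(\sm(\hat y^s)\,\|\sm(y^s))\Big]\ge\frac\beta2\Big(\tau-\frac{4\zeta}\beta\Big)=\frac{\beta\tau}4.
\]
So step 2 is never skipped, and every record satisfies
\begin{equation}\label{eq:stable}
\sum_sf_i(s)\KL(b_i^s\,\|\sm(\hat w_i^s+\hat c_i))\le\tau\qquad\text{for all }i\in K.
\end{equation}
Moreover, the updates of one phase lower $\Phi$ by at most $n\eta$ in total.

Initially $\Phi\ge(1-\eta)^nSW^\A\ge SW^\A-n^2\eta$, so $\Phi_n\ge SW^\A-n(n+1)\eta$. Let $u_{(k)}$ be the value $u_i$, in the $k$-agent record, of the agent removed in phase $k$. Put $\Phi_0=0$. By \eqref{eq:remove}, we have $\Phi_{k-1}\ge\Phi_k-u_{(k)}-\zeta-n\eta$. Summing gives
\[
SW^\A\le\Phi_r+\sum_{k>r}u_{(k)}+4n^2\eta.
\]
If the pre-computation is not accurate, this still holds after adding $n$ to the right side.

We now take expectations without conditioning on accuracy. The removed agent is uniform given the past, so $\E[u_{(k)}]=\E[U_k]/k$. The active set of size $r$ is uniform, and $\Phi_r$ is at most the optimal expected welfare of that set, so $\E[\Phi_r]\le\OPT_r$. Thus
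\begin{equation}\label{eq:tele}
SW^\A-\OPT_r\le\sum_{k=r+1}^n\frac{\E[U_k]}k+5n^2\eta.
\end{equation}

\paragraph{Residual surplus.}
Suppose again that the pre-computation is accurate, and let $i$ be active in the record that was kept. By \eqref{eq:M} and Hoeffding's inequality, its first table has $\|\bar w_i-w_i\|_\infty\le\zeta/2$ with probability at least $1-\eta$. Fix such a table. By \eqref{eq:stable} and Lemma~\ref{lem:soft}(b),
\[
\sum_sf_i(s)\KL(b_i^s\,\|\sm(\bar w_i^s+\hat c_i))\le\tau+2\zeta/\beta\le2\tau.
\]
The inequalities of Pinsker and Jensen give $\bar\sigma_i(t)\le\sum_sf_i(s)b_i^s(t)+\sqrt\tau$ for all $t$. Since $\sqrt\tau=\eta/\ell$, we get $(1-\eta)\bar\sigma_i\le\sigma_i$. So the agent is consulted with probability $1-\eta$. If it is consulted, then by \eqref{eq:charge} and Lemma~\ref{lem:soft}(c), type $s$ has expected utility at least
\[
\E_\xi\big[w_i^{sT_s}-p_i^{T_s}\big]\ge\lse(\bar w_i^s+\hat c_i)-\lse(\hat c_i)-\zeta/2\ge\max(w_i^s+c_i)-\max c_i-2\zeta-\eta.
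\]
In all other cases its utility is non-negative. The agent's expected utility is therefore at least $(1-\eta)^3(u_i-2\eta)\ge u_i-5\eta$.

Accuracy also gives $|\hat U_k-U_k|\le2n\eta$ for all $k$. So the record that was kept has $\sum_{i\in K}u_i\ge\max_kU_k-4n\eta$, and yields residual surplus at least $\max_kU_k-9n\eta$. Accuracy fails with probability at most $\eta$, and $U_k\le n$. Hence $RS^{\M_\A}\ge\E[U_k]-10n\eta$ for every $k$. Substituting this into \eqref{eq:tele} proves \eqref{eq:main}, because $10n\eta H_n+5n^2\eta\le\epsilon$.
\end{proof}

\subsection{Estimating values by sampling.}\label{sec:sampling}

Two types may differ only on very rare allocations. So it is not enough that $Z$ is usually small. We need it to be small even when such an allocation has been drawn.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Condition on the contents of any two of the $2\ell M$ positions. Each difference $\bar w^{at}-\tilde w^{at}$ is still a sum of $2M$ independent terms, each confined to an interval of length $1/M$. Its conditional mean is at most $2/M\le\kappa/2$ in absolute value. By Hoeffding's inequality and a union bound, $Z>\kappa$ has conditional probability at most $2\ell^2e^{-M\kappa^2/4}$.

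Let $d_j$ be the value of $v_i^s-v_i^{s'}$ at position $j$, so that $R=\max_{j,j'}|d_j-d_{j'}|$. Since $Z\le1$,
\[
\E[ZR]\le\kappa\,\E[R]+\sum_{j,j'}\E\big[|d_j-d_{j'}|\cdot\mathbf 1[Z>\kappa]\big]\le\Big(\kappa+(2\ell M)^2\cdot2\ell^2e^{-M\kappa^2/4}\Big)\E[R].
\]
By \eqref{eq:M}, this is at most $2\kappa\,\E[R]$.
\end{proof}

\subsection{Comparing with the granularity bound.}

The factor $\log(1/\delta)$ stated in \cite{BH11} can be smaller than $H_n$. The construction for residual surplus in the arXiv version appears to have a gap: a type that is matched to a dummy product is left unserved, although it may want a real product. For example, let one agent value an item at $4$ or $3$ with equal probability, and let $\A$ serve only value $4$. The dummy products are worth $2$. Value $4$ gets the item at a dual price of at most $2$, and value $3$ gets nothing and prefers to lie. The bound itself is correct, and it does not need downward closure.

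\begin{proposition}
For every algorithm $\A$, there exists a BIC and IR mechanism with residual surplus at least $SW^\A/(1+\ln(1/\delta))$.
\end{proposition}

\begin{proof}
Fix an agent, and define $w^{st}$ with $\sigma_j=f_j$ for all other agents. For $\theta\in[0,1]$, let $V(\theta)$ be the maximum of $\sum_{s,t}x^{st}w^{st}$ over $x\ge0$ with $\sum_tx^{st}\le\theta f(s)$ and $\sum_sx^{st}\le f(t)$. The function $V$ is concave and piecewise linear. It is linear on $[0,\delta]$, where the supply constraints are redundant. Let $V'$ be its left derivative, and let $\theta\in(0,1]$ maximize $\theta V'(\theta)$. Then
\[
\sum_sf(s)w^{ss}\le V(1)=\delta V'(\delta)+\int_\delta^1V'(z)\,dz\le(1+\ln(1/\delta))\,\theta V'(\theta).
\]
At this $\theta$, take an optimal $x$ that meets every demand. Take an optimal dual solution $(u,p)\ge0$ belonging to the linear piece on the left, so that $\sum_sf(s)u^s=V'(\theta)$. We have $u^s\ge w^{st}-p^t$, with equality when $x^{st}>0$.

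With probability $\theta$, map report $s$ to $t$ with probability $x^{st}/(\theta f(s))$, and charge $p^tv^s(\bm S)/w^{st}$ (zero if $w^{st}=0$). Otherwise draw $t$ in proportion to the unused supply, and charge nothing. Do this independently for all agents and run $\A$. Every surrogate has law $f_i$, so the $w^{st}$ are the true expected values. The dual inequalities give BIC and IR, and the agent's expected utility is at least $\theta V'(\theta)$. Summing over the agents finishes the proof.
\end{proof}

\section{Application in combinatorial auctions}

There are now $m$ items. Each $v_i^t$ is a monotone sub-additive function of the set that agent $i$ receives, with $v_i^t(\emptyset)=0$. A demand query gives non-negative item prices and returns a set that maximizes value minus price.

\begin{theorem}\label{thm:ca}
For combinatorial auctions with sub-additive agents, independent priors of support size $\ell$, and value and demand queries, there is a BIC and IR mechanism with residual surplus at least
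\[
\frac{\OPT}{H_n+24}-\epsilon
\]
that runs in time polynomial in $n$, $m$, $\ell$ and $1/\epsilon$. Residual surplus at least $\OPT/(H_n+24)$ can be obtained in time polynomial in $n$, $m$, $\ell$ and $1/\delta$.
\end{theorem}

\subsection{Smaller markets.}

For $\gamma\in[0,1]$, let $W(\gamma)$ be the value of the following program. At $\gamma=1$ it is the Bayesian program of \cite{BH11}.
\begin{align*}
\text{Maximize}\quad\sum_{i,t,S}f_i(t)\,v_i^t(S)\,x_{i,t,S}&&&\text{s.t.}\\
\sum_{i,t}\sum_{S\ni j}f_i(t)\,x_{i,t,S}&\le1&&\forall j\in[m]\\
\sum_Sx_{i,t,S}&\le\gamma&&\forall i,t\\
x_{i,t,S}&\ge0&&\forall i,t,S
\end{align*}
Demand queries separate the dual, so an optimal solution with polynomially many non-zero entries can be found in polynomial time, as in \cite{DNS05,BH11}. The function $W$ is concave and non-decreasing, and $\OPT\le W(1)\le n$.

\begin{lemma}\label{lem:small}
For every algorithm $\A$ and every $\gamma\in(0,1]$,
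\[
W(\gamma)\ge SW^\A-RS^{\M_\A}\ln(1/\gamma)-\epsilon.
\]
\end{lemma}

\begin{proof}
In the experiment defining $\OPT_r$, let $x_{i,t,S}$ be the probability that $i\in K$ and $i$ gets $S$, given that its type is $t$. This is feasible for $\gamma=r/n$, so $\OPT_r\le W(r/n)$. Let $\bar H$ be the piecewise linear interpolation of $H_0,\dots,H_n$. By \eqref{eq:main} and concavity,
\[
W(\gamma)\ge SW^\A-RS^{\M_\A}\big(H_n-\bar H(\gamma n)\big)-\epsilon.
\]
The slope of $\bar H$ at a non-integer $z$ is $1/\lceil z\rceil\le1/z$. Hence $H_n-\bar H(\gamma n)\le\ln(1/\gamma)$.
\end{proof}

We will build an algorithm whose welfare is essentially an \emph{average} of values $W(\gamma)$, with a constant weight on $\gamma=1$. It is crucial that the weights sum to one, since then the terms $SW^\A$ from Lemma~\ref{lem:small} cancel. Define the weights $a_k$ by
\begin{equation}\label{eq:a}
a(x)=\sum_{k\ge2}a_kx^k=x^2(1-x)^{2(1-x)/x}=\exp\Big(-\frac{2\Ent(x,1-x)}x\Big),\qquad0<x\le1.
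\end{equation}
Let $\gamma_2=1$, and let $\gamma_k=5/(6k)$ for $k\ge3$.

\begin{lemma}\label{lem:weights}
We have $a_2=e^{-2}$, $a_k\ge1/(4k^2)$, $\sum_ka_k=1$, and $\sum_{k>D}a_k\le8/\sqrt D$ for all integers $D\ge2$. Moreover,
\[
\sum_kk\,a_k\gamma_k<1\qquad\text{and}\qquad\sum_ka_k\ln(1/\gamma_k)<3.24.
\]
\end{lemma}

\begin{proof}
Expanding $\ln(1-x)$ gives $a(x)=e^{-2}x^2\exp\big(\sum_{j\ge1}\frac{2x^j}{j(j+1)}\big)$. So $a_2=e^{-2}$, the coefficients sum to $1$, and $a_k\ge2e^{-2}/((k-2)(k-1))$ for $k\ge3$. These imply $a_k\ge1/(4k^2)$. Also $\sum_kka_k\gamma_k=\frac56+\frac76e^{-2}<1$.

Put $y=1-x$. The inequality $\ln(1/y)\le(1-y)/\sqrt y$ gives $a(x)\ge x^2e^{-2\sqrt y}$, and so
\[
1-a(x)\le1-x^2+2x^2\sqrt y\le4\sqrt y.
\]
At $y=1/D$ we have $1-x^k\ge1/2$ for $k>D$, which gives the tail bound. Finally,
\[
\sum_ka_kH_k=\int_0^1\frac{1-a(x)}{1-x}\,dx\le\int_0^1\Big(1+x+\frac{2x^2}{\sqrt{1-x}}\Big)dx=\frac{109}{30}.
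\]
Since $\ln(1/\gamma_k)\le H_k-0.577+\ln1.2$ for all $k\ge2$, the last claim follows.
\end{proof}

\subsection{Rounding algorithm.}

The algorithm simulates $N$ copies of the auction, one of which is real. An agent takes part through \emph{groups} of copies. A group asks for a set of items, and may collect each item in any one of its copies. By sub-additivity, the pieces are together worth at least as much as the set.

Let $\epsilon<1/4$, $D=\lceil64/\epsilon^2\rceil$, and $N=\lceil10mD^3/\epsilon^3\rceil$. For $2\le k\le D$, let $x^{(k)}$ be an optimal solution for $W(\gamma_k)$, and let $n_k=\lfloor(1-2\epsilon)a_k\gamma_kN\rfloor$. Since $a_k\gamma_k\ge1/(5D^3)$, we have $n_k\ge(1-3\epsilon)a_k\gamma_kN$. On input $(s_1,\dots,s_n)$, algorithm $\A$ proceeds as follows.
\begin{enumerate}
\item Each agent has $n_k$ labeled groups of size $k$, for $2\le k\le D$. Independently for each agent, place its groups as uniformly random disjoint subsets of $[N]$. There is room by Lemma~\ref{lem:weights}.
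\item Pick the real copy $J\in[N]$ uniformly. The group of agent $i$ that contains $J$, if there is one, gets type $s_i$. Every other group of agent $i$ draws a fresh type from $f_i$.
\item Independently, each group of agent $i$ with size $k$ and type $t$ requests the set $S$ with probability $x^{(k)}_{i,t,S}/\gamma_k$. With the remaining probability it requests nothing.
\item For each item, find a maximum matching between the groups that request it and $[N]$, where a group is adjacent to its own copies. Break ties without looking at $J$.
\item Give each item to the agent whose group is matched to $J$ for that item, if there is one.
\end{enumerate}
The output is feasible and the running time is polynomial. When the input is drawn from the prior, the groups' types and requests are independent across groups, and independent of the placement and of $J$.

\begin{lemma}\label{lem:match}
Let the input be drawn from the prior, and condition on the type and the request of a group $g$. With probability at least $1-\epsilon$, group $g$ is matched for every item that it requests.
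\end{lemma}

\begin{proof}
Fix a requested item. Call the other groups that request it \emph{rivals}. The number of rivals of size $k$ is a sum of independent indicators. By the item constraint of the program, its mean is at most $n_k/\gamma_k\le(1-2\epsilon)a_kN$. By Chebyshev's inequality, it exceeds $(1-\epsilon)a_kN$ with probability at most $1/(\epsilon^2a_kN)$. The probability that this happens for some $k$ is at most $4D^3/(\epsilon^2N)$. Condition on requests for which it does not happen. The placement is still uniform.

Suppose $g$ is unmatched. Let $X$ be the set of copies reachable from $g$ by alternating paths. Since the matching is maximum, every copy in $X$ is matched to a rival, and all copies of that rival lie in $X$. So $X$ contains $g$ and $|X|$ rivals.

Fix a set $X$ of size $r\ge1$, and put $x=r/N$. The union of several groups of one agent is a uniformly random set of its size, and different agents are independent. So any fixed family of groups lies inside $X$ with probability at most $\prod x^{|g'|}$, the product being over its members $g'$. There are at most $N$ rivals, and their numbers $x^{|g'|}$ sum to at most $(1-\epsilon)Na(x)$. Pad this list with zeros to length $N$. By Maclaurin's inequality, its $r$th elementary symmetric sum is at most $\binom Nr((1-\epsilon)a(x))^r$. The group $g$ contributes a further factor of at most $x^2$.

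A union bound over $X$ and over families of $r$ rivals now shows that $g$ is unmatched with probability at most
\[
\sum_{r=1}^N\Big(\frac rN\Big)^2\binom Nr^2a(r/N)^r(1-\epsilon)^r\le\frac1{N^2}\sum_{r\ge1}r^2(1-\epsilon)^r\le\frac2{\epsilon^3N^2}.
\]
Here we used $\binom Nr\le e^{N\Ent(x,1-x)}$ and \eqref{eq:a}, which give $\binom Nr^2a(r/N)^r\le1$. The two failure probabilities add up to at most $\epsilon/m$. A union bound over the items finishes the proof.
\end{proof}

\begin{lemma}\label{lem:round}
$SW^\A\ge\sum_{k\ge2}a_kW(\gamma_k)-5n\epsilon$.
\end{lemma}

\begin{proof}
The real copy is uniform and independent of the types, requests, placement and matchings. So $SW^\A$ is the expected total value over all copies, divided by $N$. If a group is matched for all its items, then the sets that it gets in its copies partition its request. Their values sum to at least the value of the request. The requests of all groups of size $k$ have expected total value $n_kW(\gamma_k)/\gamma_k$. By Lemma~\ref{lem:match},
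\[
SW^\A\ge\frac{1-\epsilon}N\sum_{k=2}^D\frac{n_kW(\gamma_k)}{\gamma_k}\ge(1-4\epsilon)\sum_{k=2}^Da_kW(\gamma_k).
\]
The claim follows because $\sum_{k>D}a_k\le\epsilon$ and $W\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ca}]
Apply Theorem~\ref{thm:reduction} to this algorithm, and write $RS=RS^{\M_\A}$. In Lemma~\ref{lem:round}, bound each term with $k\ge3$ by Lemma~\ref{lem:small}. With Lemma~\ref{lem:weights}, we get
\[
SW^\A\ge a_2W(1)+(1-a_2)\,SW^\A-3.24\,RS-6n\epsilon.
\]
Rearranging and dividing by $a_2=e^{-2}$ gives
\[
W(1)\le SW^\A+23.95\,RS+45n\epsilon.
\]
Theorem~\ref{thm:reduction} also gives $SW^\A\le H_n\,RS+\epsilon$. Therefore
\[
\OPT\le W(1)\le(H_n+23.95)\,RS+46n\epsilon.
\]
Rescaling $\epsilon$ proves the first claim. For the second, note that $\OPT\ge\delta$, since we may give all items to an agent that has a type of value $1$. So it suffices to take $\epsilon=\delta/(920n(H_n+24))$.
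\end{proof}

\section{Complementary lower bounds}

Given $h>0$ and an integer $L$, the \emph{geometric prior} is the law of a type $X\in\{0,\dots,L\}$ with $\Pr[X\ge a]=(1+h)^{-a}$ for $0\le a\le L$. In this section we do not scale the values. The following lemma is a discrete form of the exponential example of \cite{HR08}; see also \cite[Example 1]{CLW26}.

\begin{lemma}\label{lem:geo}
Suppose every agent has the geometric prior, and type $a$ of agent $i$ has valuation $ah\,g_i(\bm S)$. Suppose $g_i\ge0$ and $\sum_ig_i(\bm S)\le Q$ for all feasible $\bm S$. Then every BIC mechanism has residual surplus at most $(1+h)Q$.
\end{lemma}

\begin{proof}
Fix agent $i$. Let $u(a)$ and $y(a)$ be the expected utility and the expected value of $g_i$ for type $a$. Prices are non-negative, so $u(0)\le0$. Type $a-1$ could report $a$, so $u(a)\le u(a-1)+hy(a)$. Since $h\Pr[X\ge a]\le(1+h)\Pr[X=a]$,
\[
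\E[u(X)]\le\sum_{a=1}^Lh\Pr[X\ge a]\,y(a)\le(1+h)\,\E[y(X)].
\]
Now sum over the agents.
\end{proof}

\paragraph{The factor $H_n$.}
For a single item we have $Q=1$. As $h\to0$ and $Lh\to\infty$, the optimal welfare tends to the expected maximum of $n$ standard exponential variables, which is $H_n$. So the factor in Theorem~\ref{thm:reduction} is optimal for every $n$, and the ratio in Theorem~\ref{thm:ca} is within an additive $24$ of the best possible.

\paragraph{The optimal residual surplus.}
Let $RS^*$ be the supremum of the residual surplus over BIC and IR mechanisms for a given instance. One might hope for a much better ratio against $RS^*$ than against $\OPT$. We rule this out by hiding bundles that only the highest type values fully. A seller who knew these bundles could screen the agents with very small prices.

\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1)$. Consider combinatorial auctions with i.i.d.\ agents, $m\le n$, $\ell=O(\log n)$ and $1/\delta=O(n)$, in which every valuation is a multiple of a matroid rank function. Suppose a mechanism is BIC and IR on all these instances, and has residual surplus at least $RS^*/((1-\alpha)\ln n)$ whenever $n$ is large. Then:
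\begin{enumerate}
\item If it accesses the valuations by value and demand queries, the number of queries is not polynomially bounded.
\item If the valuations are given by Boolean circuits, it is not a randomized polynomial-time algorithm in the Turing model, unless $\mathsf{NP}=\mathsf{RP}$.
\end{enumerate}
\end{theorem}

We use two known results. Given $N$ distinct points of $\mathbb{F}_q^2$, one can list in polynomial time all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dN}$ of them \cite{GS99}. In particular, the list has polynomial size. If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from uniquely satisfiable ones with bounded error, then $\mathsf{NP}=\mathsf{RP}$ \cite{VV86}.

\begin{proof}
Let $C=\lceil8/\alpha\rceil$ and $h=2/C\le\alpha/4$. For large $d$, take a prime $q\in[d^2,2d^2]$. There are $n=q^C$ agents, and the items are the points of $\mathbb{F}_q^2$. Every agent has the geometric prior, where $L$ is the largest integer with $(1+h)^L\le n/q^2$. Then $Lh\ge(1-h)\ln n-h$, and the bounds on $m$, $\ell$ and $\delta$ hold.

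For $z\in\{0,1\}^d$ and $c\in\mathbb{F}_q$, let the \emph{block} $B_{z,c}$ be the graph of the polynomial $c+\sum_{j=1}^dz_jx^j$. For fixed $z$, the $q$ blocks partition the items. Put $b=\lceil2\sqrt{dq}\rceil=o(q)$, and define
\[
\rho(S)=\min\{q,|S|\},\qquad\rho_z(S)=\min\Big\{q,\ \sum_c\min\{b,|S\cap B_{z,c}|\}\Big\}.
\]
These are the rank functions of a uniform matroid and of a truncated partition matroid. In the \emph{plain instance}, type $a$ has valuation $ah\rho/q$. In \emph{instance $z$}, each type $a<L$ has valuation $ah\rho_z/q$ instead, and type $L$ is unchanged.

\paragraph{The gap.}
On the plain instance, Lemma~\ref{lem:geo} with $Q=q$ bounds the residual surplus by $(1+h)q$.

On instance $z$, visit the agents in order, and offer each one unsold block at price $Lhb/q$. This is truthful and IR. Only type $L$ buys, and it gains $Lh(1-b/q)$. The number of agents of type $L$ is binomial with mean at least $q^2$, so all blocks are sold with probability $1-o(1)$. Hence $RS^*\ge(1-o(1))(1-h)\,q\ln n$. For large $d$, the assumed mechanism therefore obtains at least
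\[
(1-o(1))\,\frac{1-h}{1-4h}\,q\ge(1+2h)q.
\]
By IR, the realized residual surplus lies in $[0,nLh]$. So polynomially many runs on sampled profiles distinguish the plain instance from every instance $z$, with error at most $1/10$.

\paragraph{Queries.}
The greedy algorithm answers a value or demand query with polynomially many independence tests. A test on $S$ has different answers for $\rho$ and $\rho_z$ only if $|S|\le q$ and $|S\cap B_{z,c}|>b$ for some $c$. By the bound on the list size, this holds for only polynomially many $z$. Suppose the distinguisher makes polynomially many queries. Run it with the same coins on the plain instance and on a uniformly random instance $z$. The two runs differ with probability at most $\mathrm{poly}(d)/2^d$, which is a contradiction.

\paragraph{Circuits.}
Let $\varphi$ be a formula with $d$ variables and at most one satisfying assignment. Call $S$ independent if $|S|\le q$ and no block $B_{z,c}$ with $\varphi(z)$ true contains more than $b$ points of $S$. We can test this in polynomial time by listing the candidate polynomials and evaluating $\varphi$ on their coefficients. The greedy algorithm then gives a polynomial-size circuit for the rank function. It computes $\rho$ if $\varphi$ is unsatisfiable, and $\rho_z$ if $z$ is the satisfying assignment. We use it for the types $a<L$. A polynomial-time mechanism would make the distinguisher run in polynomial time, and so $\mathsf{NP}=\mathsf{RP}$.
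\end{proof}

\end{document}
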